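# A Short Convergence Proof for Root-Sampling Bayes-Adaptive POMCP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte-Carlo tree search can plan in a partially observable environment with unknown dynamics by drawing one model per simulation. Oliehoek and Amato introduced this method, RS-BA-POMCP, and stated that it converges in probability to an $\epsilon$-optimal value function for a suitable exploration constant. Their proof reduces the claim to the convergence of POMCP, which in turn is reduced to that of UCT. In this paper, we give a direct proof that consists of two short lemmas and one induction. The first lemma shows that the states and observations sampled at a node have the right limiting frequencies. The second is deterministic and follows from one inequality. The only outside results used are Hoeffding's bound for coin tosses and the Borel–Cantelli lemma. We obtain almost sure convergence at every feasible history, for every positive exploration constant.

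## 1. INTRODUCTION

An agent that knows neither the state of its environment nor its dynamics must weigh immediate reward against information about both. The Bayes-adaptive POMDP (BA-POMDP) [13] turns this into a planning problem by adding Dirichlet counts to the hidden state. Oliehoek and Amato [12] use this construction to learn best responses to other agents. They solve the resulting problems with RS-BA-POMCP, a variant of POMCP [15] that samples a dynamics function at the root and never updates the counts during a simulation. Their main theorem [12, Theorem 2] says that the method still converges.

Unfortunately, the argument behind this guarantee is long. A calculation with Gamma functions, given in full in [9], identifies the rollout distribution. Two lemmas from [15] then pass to an MDP over histories, and the rest is left to the analysis of UCT [10]. That analysis propagates concentration bounds for non-stationary bandits up the tree, and Shah, Xie and Xu [14] have pointed out that it is incomplete.

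In this paper, we prove the theorem without any of these results. The returns observed at a node are hard to analyze because their distribution changes as the search below the node improves. In contrast, the hidden state at the node and the next observation have a distribution that the search cannot influence. We apply probability only to these one-step outcomes, and treat the rest as a statement about bounded sequences of numbers. The induction that joins the two parts follows earlier work [3, 16], which we discuss in Section 4.

## 2. BACKGROUND

This section fixes the model and the value function to which the search should converge.

### 2.1 Bayes-Adaptive POMDPs

Let $\mathcal S,\mathcal A,\mathcal Z$ be finite sets of states, actions and observations. Rewards satisfy $|R(s,a)|\le R_{max}$, and the discount factor is $\gamma\in[0,1]$. A *transition* is a tuple $e=(s,a,s',z)$, and for a dynamics function $D$ we write $D(e)=D(s',z|s,a)$.

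A count vector $\chi$ gives each transition a count $\chi(e)\ge 0$, with a positive total for each pair $(s,a)$. It specifies a distribution $Dir(\chi)$ over dynamics functions. Entries with count zero are zero, and the other entries have density proportional to $\prod_e D(e)^{\chi(e)-1}$ on the corresponding product of simplices. We write $\mathbf E_\chi$ for its expectation. The mean dynamics are

$$D_\chi(e)=\mathbf E_\chi[D(e)]=\frac{\chi(s,a,s',z)}{\sum_{s'',z'}\chi(s,a,s'',z')}.$$

The hidden state of the BA-POMDP is a pair $\langle s,\chi\rangle$. Under action $a$, the transition $e=(s,a,s',z)$ occurs with probability $D_\chi(e)$. The agent observes $z$, and the hidden state becomes $\langle s',\chi+\delta_e\rangle$, where $\delta_e$ is the unit vector at $e$. The Bayes-adaptive best-response models of [12] are a special case.

Planning starts from a belief $b$ over countably many pairs $\langle s,\chi\rangle$. This may be an exact posterior, a set of particles, or a single pair. All optimal values below are relative to $b$.

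### 2.2 Histories and Values

A *history* of depth $d$ is a sequence $h=(a_0,z_1,\dots,a_{d-1},z_d)$. A *full history* $H$ over $h$ also lists states $s_0,\dots,s_d$, and so determines transitions $e_0,\dots,e_{d-1}$. Under a history-based policy $\pi$, the BA-POMDP generates $H$ with probability $\pi(h)w(H)$, where

$$\pi(h)=\prod_{t<d}\pi(a_t|h_t),\qquad w(H)=\sum_\chi b(s_0,\chi)\prod_{t<d}D_{\chi+\delta_{e_0}+\dots+\delta_{e_{t-1}}}(e_t), \tag{2.1}$$

and $h_t$ is the prefix of $h$ of depth $t$. Let $w(h)$ be the sum of $w(H)$ over the full histories over $h$. We call $h$ *feasible* if $w(h)>0$.

The *outcome* of taking $a$ at $h$ is the pair $(s_d,z_{d+1})$ of current state and next observation. For feasible $h$, the policy factors cancel from its conditional distribution, which is

$$p(s,z|h,a)=\frac1{w(h)}\sum_{H\text{ over }haz,\ s_d=s}w(H). \tag{2.2}$$

In particular, $haz$ is feasible exactly when $\sum_s p(s,z|h,a)>0$.

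Fix a search depth $L\ge1$. The optimal values for horizon $L$ are given by the usual recursion [7]:

$$Q^*(h,a)=\sum_{s,z}p(s,z|h,a)\big[R(s,a)+\gamma V^*(haz)\big],\qquad V^*(h)=\max_aQ^*(h,a), \tag{2.3}$$

with $V^*=0$ at depth $L$ and at infeasible histories.

If $L$ is the horizon of the problem, then $V^*$ is exactly optimal. If the horizon is longer or infinite and $\gamma<1$, truncation changes the value of any policy from depth $d$ by at most $\gamma^{L-d}R_{max}/(1-\gamma)$. The same bound therefore holds for the optimal value. Thus $V^*$ is the $\epsilon$-optimal value function $V^*_\epsilon$ of the truncated search, with error at most $\epsilon=\gamma^LR_{max}/(1-\gamma)$ at the root.

## 3. SOLVING BA-POMDPS

In this section, we describe the algorithm, prove the two lemmas, and derive the theorem.

### 3.1 RS-BA-POMCP

The algorithm grows a tree of histories of depth less than $L$, starting from the empty history. At a node $h$, it stores the number $N(h,a)$ of times that $a$ was selected and the mean $Q(h,a)$ of the resulting returns. We write

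$$N(h)=\sum_aN(h,a),\qquad V(h)=\sum_a\frac{N(h,a)}{N(h)}Q(h,a), \tag{3.1}$$

and set $Q$ and $V$ to zero wherever no return has been recorded. Each simulation uses fresh randomness and proceeds as follows.

1. Draw $\langle s_0,\chi\rangle\sim b$ and then $D\sim Dir(\chi)$.
2. Generate $L$ transitions from $s_0$ using $D$. At a history $h$ in the tree, *select* an untried action if there is one, and otherwise an action that maximizes
$$Q(h,a)+c\sqrt{\log N(h)/N(h,a)}.$$
Outside the tree, follow a rollout policy.
3. For each selection, record the discounted return from that step onward. Then add the first visited history of depth less than $L$ that was outside the tree, if there is one.

Tie-breaking and rollouts may be randomized. They may depend on the current history and on earlier simulations, but not on the hidden variables of the current simulation. All returns, and hence all values of $Q$ and $V$, are bounded in absolute value by $M=LR_{max}$. Limits are taken as the number of simulations grows.

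*Remark 1.* The estimate is written $V(\langle s,\chi\rangle,h)$ in [12]. Since the tree stores its statistics by history and $\langle s,\chi\rangle$ is drawn from $b$, we omit the first argument. A search from one given augmented state is the case in which $b$ is a point mass.

### 3.2 Outcome Frequencies

Let $\hat p(s,z|h,a)$ be the fraction of the selections of $a$ at $h$ whose outcome was $(s,z)$.

LEMMA 1. *Almost surely, for every feasible $h$ and every $a$ with $N(h,a)\to\infty$, we have $\hat p(\cdot|h,a)\to p(\cdot|h,a)$.*

PROOF. If $\chi(e)>0$, multiplying the density of $Dir(\chi)$ by $D(e)$ raises one exponent by one. The result is a multiple of the density of $Dir(\chi+\delta_e)$, and its total mass is $D_\chi(e)$. Hence, for bounded measurable $f$,

$$\mathbf E_\chi[D(e)f(D)]=D_\chi(e)\,\mathbf E_{\chi+\delta_e}[f(D)]. \tag{3.2}$$

If $\chi(e)=0$, both sides vanish.

Condition on the record $\mathcal F_{n-1}$ of the first $n-1$ simulations. This fixes the tree, so simulation $n$ follows a fixed history-based policy $\pi_n$. Applying (3.2) once per transition shows that it generates $H$ with probability

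$$\pi_n(h)\sum_\chi b(s_0,\chi)\,\mathbf E_\chi\Big[\prod_{t<d}D(e_t)\Big]=\pi_n(h)w(H).$$

Now fix $h$ and $a$, and abbreviate $p(y)=p(y|h,a)$ for outcomes $y$. Let $E_n$ be the event that simulation $n$ selects $a$ at $h$. Whether $h$ is in the tree is determined by $\mathcal F_{n-1}$, so (2.2) gives

$$\Pr(E_n\text{ with outcome }y\mid\mathcal F_{n-1})=p(y)\Pr(E_n\mid\mathcal F_{n-1}). \tag{3.3}$$

Given $y_1,\dots,y_k$, let $B_j$ be the event that $a$ is selected at $h$ at least $j$ times and the first $j$ outcomes are $y_1,\dots,y_j$. Let $C_n\in\mathcal F_{n-1}$ be the event that the list of outcomes before simulation $n$ is exactly $y_1,\dots,y_{k-1}$. The events $C_n\cap E_n$ are disjoint subsets of $B_{k-1}$. By (3.3),

$$\Pr(B_k)=p(y_k)\sum_n\Pr(C_n\cap E_n)\le p(y_k)\Pr(B_{k-1})\le\dots\le\prod_{j\le k}p(y_j).$$

So no list of outcomes is more likely than it would be under independent sampling from $p$.

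Under independent sampling, the frequency of $y$ in $k$ draws differs from $p(y)$ by more than $\eta>0$ with probability at most $2\exp(-2k\eta^2)$ [6]. The same bound therefore holds for the event that there are at least $k$ selections and the first $k$ show such a deviation. These bounds are summable in $k$. The Borel–Cantelli lemma, applied for each rational $\eta>0$ and each of the finitely many $h,a,y$, completes the proof. □

### 3.3 Action Selection

The next lemma holds for every run, whatever returns are observed.

LEMMA 2. *Let $c>0$ and suppose that $N(h)\to\infty$. Then:*

*(i) $N(h,a)\to\infty$ for every $a$;*

*(ii) if each $Q(h,a)$ has a limit $q_a$, then $V(h)\to\max_aq_a$.*

PROOF. Write $N,N_a,Q_a$ for the statistics at $h$. After $|\mathcal A|$ selections, every action has been tried. From then on, just before $a$ is selected, every $a'$ satisfies

$$Q_{a'}-Q_a\le c\sqrt{\log N}\,\Big(\frac1{\sqrt{N_a}}-\frac1{\sqrt{N_{a'}}}\Big). \tag{3.4}$$

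(i) Some action $a$ is selected infinitely often. If $N_{a'}$ stayed bounded, the right side would tend to $-\infty$ along these selections. This is impossible, because the left side is at least $-2M$.

(ii) Let $a'$ have the largest limit, and suppose that $\Delta=q_{a'}-q_a>0$. At every sufficiently late selection of $a$, the left side is at least $\Delta/2$, and so $N_a\le(2c/\Delta)^2\log N$. Since $N_a$ grows only at selections of $a$, eventually $N_a\le1+(2c/\Delta)^2\log N$ at all times. Thus $N_a/N\to0$. In the average (3.1), the total weight of the actions with the largest limit therefore tends to one. □

### 3.4 Convergence

THEOREM 1. *Run RS-BA-POMCP with any exploration constant $c>0$. Almost surely, for every feasible history $h$ of depth less than $L$ and every action $a$,*

$$Q(h,a)\to Q^*(h,a)\qquad\text{and}\qquad V(h)\to V^*(h). \tag{3.5}$$

*In particular, for $c>R_{max}/(1-\gamma)$, the estimates converge in probability to the $\epsilon$-optimal value function, as stated in [12, Theorem 2].*

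PROOF. Each return recorded for $(h,a)$ is a reward $R(s,a)$ plus $\gamma$ times a return from a child $haz$. Suppose that $m\ge1$ of these selections led to $haz$. If $haz$ has depth less than $L$, the first of them added it to the tree, and the other $m-1$ are exactly the simulations recorded there. The $m$ returns from $haz$ therefore sum to $mV(haz)$, up to an error of at most $2M$. At depth $L$, both quantities are zero. Hence

$$\Big|\,Q(h,a)-\sum_{s,z}\hat p(s,z|h,a)\big[R(s,a)+\gamma V(haz)\big]\Big|\le\frac{2M|\mathcal Z|}{N(h,a)}. \tag{3.6}$$

Fix a run on which the conclusion of Lemma 1 holds. We prove the following claim by induction from depth $L-1$ to the root: *if $h$ is feasible and $N(h)\to\infty$, then (3.5) holds at $h$ and at all its feasible extensions of depth less than $L$.*

By Lemma 2(i), $N(h,a)\to\infty$ for every $a$, and so $\hat p(\cdot|h,a)\to p(\cdot|h,a)$. Every feasible child $haz$ is therefore reached infinitely often. If its depth is less than $L$, the induction hypothesis gives (3.5) at that child and below it. If its depth is $L$, then $V(haz)=V^*(haz)=0$.

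Now pass to the limit in (3.6). The terms for infeasible children tend to zero because $V$ is bounded. By (2.3), we obtain $Q(h,a)\to Q^*(h,a)$. Lemma 2(ii) then gives $V(h)\to V^*(h)$, which proves the claim.

Every simulation visits the root, so the claim applies there. □

Intuitively, (3.6) is the Bellman equation with frequencies in place of probabilities and an average in place of the maximum. Lemma 1 removes the first difference and Lemma 2 removes the second. Since there are finitely many actions, it also follows that, almost surely, every maximizer of $Q(h,\cdot)$ is eventually optimal for horizon $L$.

## 4. RELATED PROOFS

The earlier proofs of this theorem [12, 9] follow the pattern of POMCP [15] and BAMCP [5]: they identify a rollout distribution and then appeal to UCT [10]. In our proof, (3.2) replaces their Gamma function calculation. This identity is ordinary Dirichlet conjugacy. The use of Bayes' rule to justify root sampling of a model goes back to Guez, Silver and Dayan [5], and the equivalence between a prior over models and its Bayes-adaptive representation is treated in general in [8]. The larger saving is that we need neither the reduction to an MDP nor any concentration bound for returns.

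The closest arguments are those of Thomas, Hutin and Buffet [16] and of Dong, Wang and Ross [3], and our backward induction is the one they use. Thomas et al. outline it for a version of POMCP with belief-dependent rewards, and they also record the bookkeeping behind (3.6). Their argument asserts, without proof, that all nodes are visited infinitely often, that the sampled states have the right limiting distribution, and that optimal actions dominate. Lemmas 1 and 2 prove the corresponding facts for RS-BA-POMCP.

Dong et al. show almost sure convergence of Monte Carlo UCB for a class of fully observable MDPs that includes all finite-horizon ones. Because their class allows cycles, they decompose returns over all deterministic policies. They then bound suboptimal selections with a two-part counting inequality, and they take infinite exploration as given. In contrast, we need no decomposition over policies, and we read both exploration and the bound on suboptimal selections from (3.4). Their theorem also does not apply directly here, since the hidden state correlates the rewards within a simulation even when the history is given. Lemma 1 concerns one node at a time, so this correlation plays no role.

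The ideas behind the two lemmas are classical. The counting step in Lemma 1 is a form of Doob's optional skipping argument [4]. Comparing indices at the moment of selection is standard for UCB [1], and Cowan and Katehakis [2] analyze bandit index rules along individual runs using only convergence of the sample means.

Finally, finite-time guarantees are available when the logarithmic bonus is replaced by a polynomial one, both for MDPs [14] and for POMDPs [11]. These results concern modified algorithms. Like [12, Theorem 2], our theorem makes no claim about the rate of convergence.

## 5. CONCLUSIONS

In this paper, we gave a self-contained proof that RS-BA-POMCP converges. Randomness enters only through the one-step outcomes at each node, which obey the same tail bound as independent draws. The rest follows from one inequality for the selection rule and one induction over the tree. The proof shows that convergence is almost sure and that the threshold $R_{max}/(1-\gamma)$ on the exploration constant is not needed.

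## APPENDIX

We note how the proof covers some common variants. None of this is used above.

**Factored counts.** If the transition and observation functions have independent Dirichlet priors, as in [13] and [12, Section 4.1], define (2.1) with the factored mean dynamics and apply (3.2) to each factor. The rest is unchanged.

**Other bonuses.** Lemma 2 uses only that $\log N$ is nonnegative, nondecreasing, unbounded and $o(N)$. It may be replaced by any function with these properties, such as the $\log(N+1)$ used in [9].

**Initialized statistics.** POMCP allows new nodes to start with fixed finite counts and values. These change each count and each sum of returns by a bounded amount. The estimates remain bounded and the error in (3.6) remains $O(1/N(h,a))$, so the same proof applies.

## A. REFERENCES

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

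[2] W. Cowan and M. N. Katehakis. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probability in the Engineering and Informational Sciences*, 34, 2020.

[3] Z. Dong, C. Wang, and K. Ross. On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv:2209.02864, 2022.

[4] J. L. Doob. Note on probability. *Annals of Mathematics*, 37:363–367, 1936.

[5] A. Guez, D. Silver, and P. Dayan. Efficient Bayes-adaptive reinforcement learning using sample-based search. In *NIPS 25*, 2012.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[7] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101:99–134, 1998.

[8] S. Katt, H. Nguyen, F. A. Oliehoek, and C. Amato. BADDr: Bayes-adaptive deep dropout RL for POMDPs. In *AAMAS*, 2022.

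[9] S. Katt, F. A. Oliehoek, and C. Amato. Learning in POMDPs with Monte Carlo tree search. In *ICML*, 2017. Extended version: arXiv:1806.05631.

[10] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, pages 282–293, 2006.

[11] D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.

[12] F. A. Oliehoek and C. Amato. Best response Bayesian reinforcement learning for multiagent systems with state uncertainty. In *MSDM*, 2014.

[13] S. Ross, J. Pineau, B. Chaib-draa, and P. Kreitmann. A Bayesian approach for learning and planning in partially observable Markov decision processes. *JMLR*, 12:1729–1770, 2011.

[14] D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.

[15] D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. In *NIPS 23*, pages 2164–2172, 2010.

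[16] V. Thomas, G. Hutin, and O. Buffet. Monte Carlo information-oriented planning. In *ECAI*, 2020. Revised version: arXiv:2103.11345.
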